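# Sharp Regret vs. Bandwidth Trade-offs for Broadcast Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $M$ messages serves $N$ users per timeslot using $\tau$ broadcast transmissions. Users come in $K$ contexts, and mean payoffs are multiples of an unknown step. Song, Fragouli and Shah bounded the learning regret by $O(MK(N/\tau)^2\log(MNKT))$ and asked whether the quadratic factor is necessary. We show that it is not. For a fixed lower bound on the step and large $T$, the minimax regret is $\Theta(MK(\log T+N/\tau))$. When the users' contexts are independent and uniform, it is $M(K\sqrt{\tau/N}+N/\tau)$ up to logarithmic factors, which is not monotone in the bandwidth.

## 1 Introduction

A wireless server with fewer transmissions than users must send the same recommendation to people with different tastes, and must learn those tastes while doing so. Song, Fragouli and Shah (2018; 2019), henceforth SFS, formalized this task as the *contextual broadcast bandit*. Each transmission serves a group of $n=N/\tau$ users. Mean payoffs are multiples of a step $\Delta$, of which the server knows only a lower bound $\delta$.

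For one transmission per timeslot, SFS (2018, Theorem 1) prove the regret bound
$$O\Big(\frac{MN^3}{\underline\nu\,\delta^2}\log(MNKT)\Big),$$
where $\underline\nu\le N/K$ is the smallest arrival rate of a context. For uniform arrivals and constant $\delta$ they deduce the trade-off $O(MKn^2\log(MNKT))$. They leave open whether its quadratic factor is tight.

Our first contribution answers this question. For arbitrary arrivals we reduce the coefficient of the logarithm from at least $MKn^2/\delta^2$ to
$$\frac{MK+\min\{n,1/\delta\}\log(2/\delta)}{\delta}.$$
This involves no arrival rate and stays bounded as the groups grow. We prove that it is optimal up to the factor $\log(2/\delta)$ in the second term. That term is the price of not knowing the step.

Our second contribution concerns independent, uniformly distributed contexts, where estimation errors cancel within a group. For $M\ge1/\delta$ we show that the minimax regret is
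$$\frac{MK}{\delta\sqrt{\min\{n,K\}}}+Mn$$
up to logarithmic factors.

**Related Work.** The closest work is SFS, and we know of no later improvement of its trade-off.

The problem resembles a combinatorial semi-bandit with $MK$ base arms and actions of size $n$. For a fixed action set with gap $\delta$, Kveton et al. (2015) obtain regret $O(MKn\log T/\delta)$. The factor $n$ can be reduced under independence or smoothness conditions (Combes et al. 2015; Degenne and Perchet 2016; Liu et al. 2022). In a broadcast, however, one base arm can occur $n$ times in the same action. Appendix C shows that no guarantee based only on the gap between group payoffs can then beat $MKn\log T/\delta$. Our bounds therefore have to use the discrete structure itself.

Optimism over a structured parameter set is studied by Lattimore and Munos (2014). Rounding confidence intervals to a *known* grid is an instance of that idea. From Russo and Van Roy (2013) we take least-squares confidence sets and the counting argument based on eluder dimension. Our bound on that dimension adapts the classical counting of distinct subset sums (see Alon and Spencer 2016). Discarding widths that are small relative to the gap follows Wang and Chen (2017). The lower bounds use standard changes of measure (Lattimore and Szepesvári 2020).

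## 2 System Model and Problem Formulation

**Broadcast Bandit Framework.** There are $M\ge2$ messages, $K\ge2$ contexts and $T$ timeslots. The $N$ users of a timeslot form $\tau$ given groups of size $n=N/\tau$. We number the groups $s=1,\dots,\tau T$. Group $s$ has contexts $x_s(1),\dots,x_s(n)$ and receives one message $a_s$.

A user with context $k$ who receives message $m$ is *served with the pair* $i=(k,m)$. This produces an independent payoff in $[0,1]$ from a fixed distribution with mean
$$\mu(i)\in\{\Delta,2\Delta,\dots\}\cap(0,1].$$
The server knows $T$ and a number $\delta\in(0,\Delta]$, but not $\Delta$. The learning regret is
$$R(T)=\mathbb E\sum_s \mathrm{reg}_s,\qquad \mathrm{reg}_s=\max_mV_s(m)-V_s(a_s),\qquad V_s(m)=\sum_{u=1}^n\mu(x_s(u),m).$$
Each $\mathrm{reg}_s$ is either zero or at least $\delta$.

**Feedback.** Transmissions are made in *batches* of $b$ users. The server sees the contexts of a batch, chooses its messages, and then sees the individual payoffs. SFS describe their protocol with $b=N$. They derive their trade-off with $b=n$, by treating the transmissions as successive timeslots. The two conventions agree when $\tau=1$.

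All our theorems hold for both $b=n$ and $b=N$. Our statements of minimax rates refer to $b=n$. For $b=N>n$, the additive terms in our upper and lower bounds do not match.

**Arrivals.** Arrivals have *uniform rates* if timeslots are i.i.d. and every context has $N/K$ expected users per timeslot. They are *independent uniform* if all users' contexts are i.i.d. uniform on $[1:K]$.

We write $\Lambda=8\log(2MNKT)$ and $d=\min\{n,K\}$. Constants in $O$ and $\Omega$ are absolute, except where $\delta$ is said to be fixed.

**Problem Formulations.** We address two questions.

1. How does the optimal regret depend on $\tau$ when arrivals are unrestricted? (Section 3)
2. How does the answer change for independent uniform arrivals? (Section 4)

## 3 Broadcasting under Arbitrary Arrivals

If $\Delta$ were known, $O(\Lambda/\delta^2)$ samples and rounding would recover a mean exactly, leaving no error to accumulate over a group. Since $\Delta$ is an unknown real number, exact recovery is impossible. However, an error that multiplies all means by the same positive factor changes no decision. We show that, up to such a factor, every rounded estimate with error below $\delta^2/8$ is exact.

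**Algorithm 1 Description.** Let $Z(i)$ be the number of observed payoffs of pair $i$, and let $\bar r(i)$ be their average (zero if there are none). The following routine runs before each batch. It returns a center $c(i)$ and a width $w(i)$ for every pair.

*Routine 1: Estimating the Payoffs and the Step*

- A pair becomes *resolved* when $Z(i)\ge Z_0:=64\Lambda/\delta^2$. At that time, store $\tilde r(i)=\bar r(i)$ permanently.
- The candidate steps are $\mathcal G=\{\delta(1+j/J):j=0,\dots,J-1\}$, where $J=4NT$. For $g\in\mathcal G$ and resolved $i$, let $f_g(i)$ be a multiple of $g$ nearest to $\tilde r(i)$.
- A *calibration user* is a user served with a pair that was resolved before its batch. Let $L(g)=\sum(r-f_g(i))^2$, summed over past calibration users, where $i$ is the user's pair and $r$ its payoff. Let $\hat g$ minimize $L$, and set $\mathcal C=\{g\in\mathcal G:L(g)\le L(\hat g)+3\Lambda\}$.
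- For resolved $i$, return $c(i)=f_{\hat g}(i)$ and $w(i)=\max_{g\in\mathcal C}|f_g(i)-c(i)|$.
- For unresolved $i$, return $c(i)=\bar r(i)$ and $w(i)=\min\{1,\sqrt{\Lambda/Z(i)}\}$.

*Algorithm 1: Optimism up to Scale*

- Run Routine 1. Set $\bar w(i)=w(i)\,\mathbb I\{w(i)\ge\delta^2/8\}$ and $U(i)=c(i)+2\bar w(i)$.
- Send each group $s$ of the batch a message maximizing $\sum_uU(x_s(u),m)$.

**Algorithm 1 Performance.** Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendix C.

**Theorem 1.** *For arbitrary, even adaptively chosen, arrivals, Algorithm 1 satisfies*
$$R(T)=O\left(\frac{MK+\min\{n,1/\delta\}\log(2/\delta)}{\delta}\,\log(MNKT)+MKb\right).$$

**Theorem 2.** *Let $\delta\le1/80$ and $T\ge(MNK/\delta)^8$. For every algorithm there is an instance with uniform rates on which*
$$R(T)=\Omega\left(\frac{MK+\min\{n,1/\delta\}}{\delta}\,\log T+MKn\right).$$

**Regret vs. Bandwidth Trade-off.** Take $b=n$ and parameters as in Theorem 2. The two bounds differ only by the factor $\log(2/\delta)$ in one term. If $MK\ge\delta^{-1}\log(2/\delta)$, or if $\delta$ is fixed, the minimax regret is
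$$\Theta\left(MK\Big(\frac{\log T}{\delta}+\frac N\tau\Big)\right).$$
In this regime, scarce bandwidth adds a one-time cost and leaves the order of the coefficient of $\log T$ unchanged.

Theorem 1 extends to a server that also chooses the groups and competes with the best assignment using at most $\tau$ distinct messages. Such a server maximizes the sum of $U$ over these assignments, a step that need not be computationally efficient. The proof is unchanged, with $n$ and $b$ replaced by $N$.

## 4 Leveraging Independent Arrivals

**Illustrating Example.** Suppose the estimates for one message have error at most $\sigma$ in every context. On an arbitrary group the total error can be $n\sigma$. On a fresh random group it equals a fixed offset plus a fluctuation of order $\sqrt n\,\sigma$. The offset is a single number, so it can be learned quickly. The difficulty is that the server itself selects the groups on which a message is sampled, and this selection may leave some contexts behind.

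**Algorithm 2 Description.** Each message has its own *epochs*. If message $m$ has been sent $p$ times when an epoch starts, the epoch ends after the first batch that brings this count to at least $\max\{1,2p\}$. Put $z=pn/(2K)$.

*Algorithm 2: Optimism with a Learned Offset*

Before each batch, run Routine 1. Send each group $s$ a message with the largest index $I_s(m)$, defined as follows.

- If $z\ge Z_0$, the message is *mature*, and $I_s(m)=\sum_u(c+w)(x_s(u),m)$.
- Otherwise, two objects are fixed at the start of the epoch. The first is the table $\phi(k)=\bar r(k,m)$. The second is the set of *lagging* contexts, which is $A=\{k:Z(k,m)<z\}$ if $z\ge\Lambda$ and $A=\emptyset$ if $z<\Lambda$.
- The *residual* of a transmission of $m$ is the sum of $r-\phi(k)$ over its users with context $k\notin A$. Let $j$ be the number of residuals of $m$ observed in this epoch, and let $\bar\varrho$ be their average.
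- For a message that is not mature, set $I_s(m)=\infty$ if $j=0$. If $j\ge1$, set
$$I_s(m)=\sum_{u:\,x_s(u)\in A}(c+w)(x_s(u),m)+\sum_{u:\,x_s(u)\notin A}\phi(x_s(u))+\bar\varrho+B,$$
where $B=4\Lambda\sqrt{K/p}+\sqrt{n\Lambda/j}$.

**Algorithm 2 Performance.** The next two theorems are proved in Appendices D and E.

**Theorem 3.** *Under independent uniform arrivals, Algorithm 2 satisfies*
$$R(T)=O\left(\frac{MK\Lambda^3}{\delta\sqrt d}+Mb\Lambda^2+\frac{n\Lambda}{\delta}\log\frac{2n}\delta\right).$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\delta\le1/80$ and $T\ge(MNK/\delta)^C$. For every algorithm there is an instance with independent uniform arrivals on which*
$$R(T)=\Omega\left(\frac{MK}{\delta\sqrt{d\log(MNK/\delta)}}+Mn\right).$$

**Regret vs. Bandwidth Trade-off.** Take $b=n$ and parameters as in Theorem 4. The bounds agree up to powers of $\log(MNKT/\delta)$ whenever $M\ge1/\delta$ or $\delta$ is fixed. For $M<1/\delta$ we do not know whether the last term of Theorem 3 is optimal. For fixed $\delta$ the minimax regret is
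$$\widetilde\Theta\left(M\Big(K\sqrt{\frac\tau N}+\frac N\tau\Big)\right).$$
This expression is smallest for groups of about $K^{2/3}$ users, where it is of order $MK^{2/3}$. It increases with further bandwidth because the benchmark becomes more personalized, and hence harder to learn.

The gain over Theorem 1 is a finite-horizon effect. If $T\to\infty$ with everything else fixed, regret $\Omega(MK\log T/\delta)$ is unavoidable for these arrivals too (Appendix C).

## Appendix A: Analysis of Routine 1

This appendix applies to any rule for choosing messages.

Halve $\Delta$ until it becomes some $\Delta'\in[\delta,2\delta)$. Let $g^\circ$ be the largest element of $\mathcal G$ not exceeding $\Delta'$, and put $\mu^\circ=(g^\circ/\Delta')\mu$. Then
$$(1-1/J)\mu\le\mu^\circ\le\mu,\qquad \mu^\circ(i)=h_ig^\circ\ \text{ for integers }1\le h_i\le1/\delta.$$

**Lemma 1.** *With probability at least $1-1/(NT)$, the following hold before every batch.*

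*(a) For every pair, $|\bar r-\mu|$ and $|\bar r-\mu^\circ|$ are at most $\sqrt{\Lambda/Z}$.*

*(b) For every pair, $|c-\mu^\circ|\le w$.*

*(c) For every $g\in\mathcal C$, the sum of $(f_g(i)-\mu^\circ(i))^2$ over past calibration users is at most $12\Lambda$.*

*Proof.* By Hoeffding's inequality and a union bound over pairs and sample sizes, $|\bar r-\mu|\le\sqrt{\Lambda/(2Z)}$ always holds, except with probability $2MKNTe^{-\Lambda}$. Since $1/J\le\frac14\sqrt{\Lambda/Z}$, this gives (a). In particular, resolved pairs satisfy $|\tilde r-\mu^\circ|\le\delta/8$, and hence $f_{g^\circ}=\mu^\circ$.

Fix $g$. For a calibration user write $e=f_g(i)-\mu(i)$ and $\xi=r-\mu(i)$. The number $e$ is determined before $r$ is drawn. Hoeffding's lemma therefore shows that $\exp(\pm2\sum e\xi-\frac12\sum e^2)$ are supermartingales.

Put $F(g)=\sum e^2$ and $L_0=\sum\xi^2$. By Ville's inequality, except with probability $2Je^{-\Lambda}$, we have at all times and for all $g$
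$$\tfrac12F(g)-\Lambda\le L(g)-L_0\le\tfrac32F(g)+\Lambda.$$
Now $F(g^\circ)\le NT/J^2\le1/16$. Thus $L(g^\circ)-L(\hat g)\le2\Lambda+3/32$, so $g^\circ\in\mathcal C$. Together with (a), this proves (b).

For $g\in\mathcal C$ the same display gives $F(g)\le10\Lambda+3/16$. The sum in (c) is at most $(\sqrt{F(g)}+1/4)^2\le12\Lambda$. The two failure probabilities add up to less than $1/(NT)$. ∎

The next lemma bounds the eluder dimension of grids with an unknown step.

**Lemma 2.** *Let $a>0$, $v_1,\dots,v_D\in[0,1]$ and $g_1,\dots,g_D\in[\delta,2\delta]$. Suppose that for every $j$,*
$$\operatorname{dist}(v_j,g_j\mathbb Z)\ge a,\qquad\sum_{l<j}\operatorname{dist}(v_l,g_j\mathbb Z)^2\le(a/16)^2.$$
*Then $D=O(\log(2/a))$.*

*Proof.* Put $\eta=a/(2\delta)$. Let $e_{lj}\in[-\frac12,\frac12]$ be congruent to $v_l/g_j$ modulo 1. Then $|e_{jj}|\ge\eta$ and $\sum_{l<j}e_{lj}^2\le\eta^2/64$.

Take independent fair bits $\sigma_1,\dots,\sigma_D$ and let $X=\sum_j\sigma_j/g_j$. Let $Y$ be $X$ rounded down to a multiple of $\eta/4$. Then $Y$ takes at most $8D/a+1$ values. Modulo 1,
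$$Yv_l-\sum_{j<l}\sigma_je_{lj}-\frac12\sum_{j>l}e_{lj}\ \equiv\ \sigma_le_{ll}+(Y-X)v_l+W_l,$$
where $W_l=\sum_{j>l}(\sigma_j-\frac12)e_{lj}$.

Guess $\sigma_l$ according to whether the left side is closer to $0$ or to $e_{ll}$ on the circle $\mathbb R/\mathbb Z$. This guess uses only $Y$ and $\sigma_1,\dots,\sigma_{l-1}$, and it is correct whenever $|W_l|\le\eta/4$. By Chebyshev's inequality, its error probability is at most $4\eta^{-2}\sum_{j>l}e_{lj}^2$. The average of these bounds over $l$ is at most $1/16$.

The binary entropy function is concave and is below $1/2$ on $[0,1/16]$. Fano's inequality thus gives
$$D\le H(Y)+\sum_lH(\sigma_l\mid Y,\sigma_1,\dots,\sigma_{l-1})\le\log_2(8D/a+1)+D/2.$$
Since $a\le\delta\le1$, the claim follows. ∎

The *width of a user* is the value of $w$ for its pair at the time it is served.

**Lemma 3.** *On the event of Lemma 1, the following hold.*

*(a) Suppose a pair is served to at most $y$ users per batch. The users served with it while it is unresolved have total width at most $y+16\Lambda/\delta$.*

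*(b) For $0<\epsilon\le\delta$, the calibration users of width at least $\epsilon$ have total width $O((\Lambda/\epsilon+b\delta)\log(2/\epsilon))$.*

*Proof.* (a) The $(y+l)$-th user of the pair is served when $Z\ge l$. The total is therefore at most $y+\sum_{l\le Z_0}\sqrt{\Lambda/l}\le y+2\sqrt{\Lambda Z_0}$.

(b) For resolved $i$, put $\rho_g(i)=\operatorname{dist}(\mu^\circ(i),g\mathbb Z)$. We claim that
$$\rho_g(i)\le|f_g(i)-\mu^\circ(i)|\le2\rho_g(i).$$
The first inequality is immediate. For the second, recall that $|\tilde r(i)-\mu^\circ(i)|\le g/8$. If $\rho_g(i)<3g/8$, then $\tilde r(i)$ and $\mu^\circ(i)$ round to the same point. Otherwise $|f_g(i)-\mu^\circ(i)|\le5g/8\le2\rho_g(i)$.

Fix $\alpha\ge\epsilon$ and put $\Gamma=\lceil12\Lambda(64/\alpha)^2\rceil$. We distribute the calibration users of width at least $\alpha$, in order, among $\Gamma+b$ initially empty lists.

Consider such a user, with pair $i$. Some $g\in\mathcal C$ has $|f_g(i)-\mu^\circ(i)|\ge\alpha/2$, so $\rho_g(i)\ge\alpha/4$. At least $\Gamma$ lists contain no user of the current batch. By Lemma 1(c), one of them has $\sum\rho_g^2\le(\alpha/64)^2$. Append the user to that list.

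Every list satisfies the hypothesis of Lemma 2 with $a=\alpha/4$. Hence there are $O((\Lambda/\alpha^2+b)\log(2/\epsilon))$ calibration users of width at least $\alpha$. Resolved pairs have width below $2\delta$. Multiply the count by $2\alpha$ and sum over the values $\alpha=\epsilon,2\epsilon,4\epsilon,\dots$ below $2\delta$. ∎

## Appendix B: Proof of Theorem 1

We work on the event of Lemma 1, whose complement contributes at most 1 to the regret.

**Lemma 4.** *For every batch there is $\lambda\ge1/2$ such that all pairs satisfy*
$$\lambda\mu(i)\le U(i)\le\lambda\mu(i)+4\bar w(i).$$

*Proof.* It suffices to find $\kappa\ge7/8$ with $|c-\kappa\mu^\circ|\le2\bar w$ for all pairs. We can then take $\lambda=\kappa g^\circ/\Delta'\ge\frac78\cdot\frac34$.

If every width is at least $\delta^2/8$, take $\kappa=1$. Otherwise some pair has width below $\delta^2/8$. This pair is resolved, because unresolved pairs have width at least $\delta/8$.

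Among resolved pairs, choose $i_0$ whose ratio $c/\mu^\circ$ is closest to 1, and let $\kappa$ be that ratio. Since $\mu^\circ\ge\delta$, the pair of small width shows that $|\kappa-1|\le\delta/8$.

Every pair satisfies $|\kappa-1|\mu^\circ(i)\le w(i)$. For resolved pairs this follows from the choice of $i_0$ and Lemma 1(b). For unresolved pairs it follows from $w(i)\ge\delta/8$. Consequently,
$$|c(i)-\kappa\mu^\circ(i)|\le2w(i).$$
For resolved $i$, write $c(i)=j_i\hat g$ with $j_i$ an integer. Then
$$c(i)-\kappa\mu^\circ(i)=\frac{\hat g}{h_{i_0}}\,(j_ih_{i_0}-j_{i_0}h_i).$$
This is an integer multiple of $\hat g/h_{i_0}\ge\delta^2$. It must therefore vanish whenever $w(i)<\delta^2/8$. ∎

Because $a_s$ maximizes the sum of $U$, Lemma 4 gives $\mathrm{reg}_s\le8\sum_u\bar w(x_s(u),a_s)$. Users of width below $\delta/(16n)$ contribute at most $\delta/2$ to the right side. This is at most half of any nonzero $\mathrm{reg}_s$. Hence
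$$\mathrm{reg}_s\le16\sum_uw(x_s(u),a_s)\,\mathbb I\{w(x_s(u),a_s)\ge\epsilon\},\qquad\epsilon=\max\Big\{\frac{\delta^2}8,\frac\delta{16n}\Big\}.$$

By Lemma 3(a) with $y=b$, unresolved pairs contribute $O(MK(b+\Lambda/\delta))$ in total. By Lemma 3(b), calibration users contribute
$$O\Big(\Big(\frac{\min\{n,1/\delta\}\Lambda}{\delta}+b\delta\Big)\log\frac2\delta\Big).$$
Since $\delta\log(2/\delta)\le1$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

A group *separates* two instances if no message is optimal for it in both. In this appendix $Z(i)$ denotes the final count of pair $i$.

**Lemma 5.** *Let $\mu$ and $\mu'$ be Bernoulli instances with means in $[1/4,3/4]$, steps at least $\delta$, and the same law of i.i.d. timeslots. Suppose the first group of a timeslot separates them with probability at least $\pi$, and $T\ge(32/(\pi\delta))^4$. If an algorithm has regret at most $\sqrt T$ on both instances, then*
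$$\sum_i\mathbb E_\mu[Z(i)]\,(\mu(i)-\mu'(i))^2\ge\tfrac1{24}\log T.$$

*Proof.* Let $P$ and $P'$ be the two laws of the history. Let $\mathcal E$ be the event that at least $\pi T/4$ transmissions are suboptimal for $\mu$. Markov's inequality gives $P(\mathcal E)\le4/(\pi\delta\sqrt T)$.

Except with probability $e^{-\pi T/8}\le8/(\pi T)$, there are at least $\pi T/2$ separating groups. In that case, on $\mathcal E^c$, at least $\pi T/4$ transmissions are suboptimal for $\mu'$. Thus
$$P(\mathcal E)+P'(\mathcal E^c)\le\frac{16}{\pi\delta\sqrt T}\le\frac12T^{-1/4}.$$
The Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). So $\mathrm{KL}(P\|P')\ge\frac14\log T$.

By the chain rule, this divergence equals $\sum_i\mathbb E_\mu[Z(i)]\,\mathrm{kl}(\mu(i),\mu'(i))$. Finally, $\mathrm{kl}(x,y)\le6(x-y)^2$ on $[1/4,3/4]$. ∎

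We may assume that the regret is at most $\sqrt T$ on every instance below, since $\sqrt T$ dominates the claimed bound. It suffices to prove the three terms separately. Let $v$ be the largest multiple of $\delta$ not exceeding $1/2$.

**(i) The term $MK\log T/\delta$.** Let all users of a timeslot share one uniformly random context. Put $\mu(k,1)=v$ and $\mu(k,m)=v-\delta$ for $m\ge2$.

For any pair with $m\ge2$, raise its mean to $v+\delta$ and apply Lemma 5 with $\pi=1/K$. This gives $\mathbb E_\mu Z(k,m)\ge\log T/(96\delta^2)$. Each user served with such a pair costs $\delta$, so $R(T)\ge(M-1)K\log T/(96\delta)$.

**(ii) The term $\min\{n,1/\delta\}\log T/\delta$.** The case $n=1$ follows from (i), so let $n\ge2$. Put
$$h=\lfloor1/(8\delta)\rfloor-2\ge8,\qquad y_2=\lceil n/h\rceil,\qquad y_1=n-y_2,\qquad\beta=y_1/y_2.$$
If $n\le h$, then $\beta=n-1$. If $n>h$, then $h/2-1\le\beta\le h-1$. In both cases $\max\{1,\min\{n,h\}/4\}\le\beta\le h$.

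Let $j=\lfloor h/\beta\rfloor$ and $q=\lfloor j\beta\rfloor-1$. Since $h/2\le j\beta\le h$, we have
$$h/4\le j\beta/2\le q\le j\beta-1,\qquad j\beta<q+3\le1/(8\delta).$$
In the instance $\mu$, all means are $1/2$, except that for $m\ge2$,
$$\mu(1,m)=\frac12-\frac j{8q},\qquad\mu(2,m)=\frac58.$$
Define $\mu'$ in the same way, with $q+3$ in place of $q$. The steps $1/(8q)$ and $1/(8(q+3))$ are both at least $\delta$, and all means lie in $[1/4,3/4]$. The instances differ only at the pairs $(1,m)$ with $m\ge2$, and there by
$$\frac{3j}{8q(q+3)}\le\frac3{\beta h}.$$

Set $y_k=0$ for $k\ge3$. With probability $1/K$, every group of a timeslot is *mixed*, with $y_1$ users of context 1 and $y_2$ users of context 2. For each $k$, with probability $(1-y_k/n)/K$, all users have context $k$. These arrivals have uniform rates.

On a mixed group, for $m\ge2$, the instance $\mu$ has
$$V(1)-V(m)=\frac{y_2(j\beta-q)}{8q}\ge\frac{y_1}{8\beta h}.$$
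Under $\mu'$ this difference is negative, so mixed groups separate the instances.

On a group consisting only of context 1, a message $m\ge2$ costs $j/(8q)\ge1/(8\beta)$ per user under $\mu$. Thus every user served with a pair $(1,m)$, $m\ge2$, accounts for regret at least $1/(8\beta h)$. By Lemma 5 with $\pi=1/K$, the expected number of these users is at least $(\beta h)^2\log T/216$. Hence $R(T)=\Omega(\beta h\log T)$, as required.

**(iii) The term $MKn$.** Use the arrivals of (i). Independently for each context, choose a uniformly random message and give it deterministic payoff $v$. All other payoffs are $\delta$.

Each context occurs in at least $M$ timeslots with probability at least $1/2$. The $l$-th transmission to that context is optimal with probability at most $l/M$, and a wrong one costs at least $n/4$. Summing over $l\le M$ and over contexts gives $\Omega(MKn)$. ∎

**Two consequences of (i).** First, apply (i) with step $\delta/n$. All nonzero gaps between group payoffs are still at least $\delta$, but the regret is $\Omega(MKn\log T/\delta)$ for large $T$. This is the barrier for gap-based guarantees mentioned in Section 1.

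Second, (i) also works for independent uniform arrivals, with $\pi=K^{-n}$. It gives regret $\Omega(MK\log T/\delta)$ once $T$ is large enough.

## Appendix D: Proof of Theorem 3

We first show that no selection of groups can leave many contexts behind.

**Lemma 6.** *With probability at least $1-1/(NT)$, the following holds for every $p$ with $z=pn/(2K)\ge\Lambda$. In every set of $p$ groups, at most $16K\Lambda/n$ contexts occur fewer than $z$ times.*

*Proof.* Let $a=\lceil16K\Lambda/n\rceil$. We may assume that $a\le K$. Fix $p$ groups and $a$ contexts. The total number of occurrences of these contexts in these groups is binomial with mean $2az$. It is below $az$ with probability at most
$$e^{-az/4}\le e^{-p\Lambda}e^{-a\Lambda/8}.$$
There are at most $(\tau T)^pK^a$ choices, and $Ke^{-\Lambda/8}\le1$. The failure probability is therefore at most $\sum_{p\ge1}(\tau Te^{-\Lambda})^p\le1/(NT)$. ∎

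**Concentration.** For an epoch of a message $m$ that is not mature, put
$$e(k)=(\mu(k,m)-\phi(k))\,\mathbb I\{k\notin A\},\qquad\bar e=\frac1K\sum_ke(k).$$
This function is fixed before the contexts of any batch in the epoch are drawn. Except with probability $O(1/(NT))$, the events of Lemmas 1 and 6 hold together with the following three properties.

1. For every such epoch and every group $s$ arriving during it, whether or not it receives $m$, we have $|\sum_ue(x_s(u))-n\bar e|\le\|e\|_\infty\sqrt{2n\Lambda}$.
2. For every such epoch and every $j$, the total payoff noise in its first $j$ residuals is at most $\sqrt{jn\Lambda}$ in absolute value.
3. No batch contains more than $2b/K+\Lambda$ users of one context.

These follow from the Hoeffding, Azuma–Hoeffding and Chernoff inequalities, respectively, and a union bound, since each individual event fails with probability at most $2e^{-\Lambda}$. We work on the intersection of all these events. Its complement costs $O(1)$.

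**Validity of the index.** We have $\|e\|_\infty\le\sqrt{\Lambda/z}$. This is trivial if $z<\Lambda$, and it follows from Lemma 1(a) otherwise. The bound in property 1 is thus at most $2\Lambda\sqrt{K/p}$.

Apply this bound to the current group and to the $j$ groups behind $\bar\varrho$, and use property 2. We obtain $|\bar\varrho-\sum_ue(x_s(u))|\le B$. Also, $\mu-1/J\le c+w\le\mu+2w$ by Lemma 1(b). Every finite index therefore satisfies
$$V_s(m)-n/J\le I_s(m)\le V_s(m)+2B+2\sum_{u:\,x_s(u)\in A}w(x_s(u),m).$$
The same holds for mature messages with $A=[1:K]$ and $B=0$.

Discard the widths below $\epsilon=\delta/(4n)$, as in Appendix B. Whenever $I_s(a_s)$ is finite, this yields
$$\mathrm{reg}_s\le\frac{2n}J+4B+4\sum_{u:\,x_s(u)\in A}w(x_s(u),a_s)\,\mathbb I\{w(x_s(u),a_s)\ge\epsilon\},$$
where $A$ and $B$ belong to the message $a_s$. The terms $2n/J$ sum to $1/2$. Four contributions remain.

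**Starts of epochs.** Each message has $O(\Lambda)$ epochs. Its first $b/n$ transmissions in an epoch cost at most $b$, and they include all those with infinite index. The total is $O(Mb\Lambda)$.

**Bonuses.** An epoch contains at most $p$ further transmissions of the message, and the $l$-th of them has $j\ge l$. Their values of $B$ sum to at most $4\Lambda\sqrt{Kp}+2\sqrt{n\Lambda p}$. The number $p$ at least doubles between epochs, and $p<2KZ_0/n$ before maturity. Summing over epochs and messages gives
$$O\left(\frac{MK\Lambda^{3/2}}{\delta\sqrt n}+\frac{M\sqrt K\,\Lambda}{\delta}\right).$$

**Unresolved pairs.** Such a pair contributes only if its context is lagging in some epoch, or if it is still unresolved when its message matures. By Lemma 6, each message has $O(K\Lambda^2/n)$ such pairs. Lemma 3(a) and property 3 bound their total contribution by
$$O\left(\frac{MK\Lambda^2}{n}\Big(\frac bK+\frac\Lambda\delta\Big)\right).$$

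**Resolved pairs.** By Lemma 3(b), they contribute $O((n\Lambda/\delta+b\delta)\log(2n/\delta))$.

Add the four contributions and use $K/\sqrt n+\sqrt K\le2K/\sqrt d$. ∎

## Appendix E: Proof of Theorem 4

The term $Mn$ follows as in part (iii) of Appendix C, with one hidden message shared by all contexts.

For the other term, we may assume that the regret is at most $MK/\delta$ on every instance with independent uniform arrivals. Put
$$\ell=\log(MNK/\delta)>5,\qquad\epsilon=12\sqrt{\ell/d}.$$
Let $\gamma\le1/8$ be a sufficiently small absolute constant. Payoffs are Bernoulli, and $v$ is as in Appendix C.

**The case $\epsilon>\gamma$.** Here $d=O(\ell)$. Fix a set $\mathcal B$ of $\lceil K/n\rceil\ge K/d$ contexts. Let all means equal $v$, except that $\mu(k,m)=v-\delta$ for $k\in\mathcal B$ and $m\ge2$.

Raise one such mean $\mu(k,m)$ to $v+\delta$. A group separates the two instances if its first user has context $k$ and the other users avoid $\mathcal B\setminus\{k\}$. This has probability at least $K^{-1}(1-1/n)^{n-1}\ge1/(3K)$. As in part (i), Lemma 5 gives $R(T)=\Omega(MK\log T/(d\delta))$. Since $d=O(\ell)$, this implies the claim.

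**The case $\epsilon\le\gamma$.** Draw the instance at random. Put $\mu(k,1)=v$, and put $\mu(k,m)=v+\delta\sigma_{km}$ for $m\ge2$, where the $\sigma_{km}$ are independent signs with mean $-\epsilon$. Let $P$ be the joint law of the instance and the history.

Fix $m\ge2$. If $n\le K$, let $P_m=P$. If $n>K$, obtain $P_m$ from $P$ by giving the signs of message $m$ mean $+\epsilon$. We show that $m$ must be sent about $K/(n\delta^2\ell)$ times, and that these transmissions are costly.

*Step 1: Under $P_m$, message $m$ is optimal often enough.* Put $\theta=4\epsilon$ if $n\le K$, and $\theta=0$ otherwise. Consider the distribution $q(k)\propto1+\theta\sigma_{km}$ on contexts.

For $m'\ge2$, the quantity $K^{-1}\sum_k(1+\theta\sigma_{km})\sigma_{km'}$ is an average of independent terms in $[-3/2,3/2]$. Its $P_m$-expectation is at least $\epsilon$ if $m'=m$, and at most $-15\epsilon/16$ otherwise. The normalizer $K^{-1}\sum_k(1+\theta\sigma_{km})$ lies in $[1/2,3/2]$.

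By Hoeffding's inequality, with probability at least $1-Me^{-K\epsilon^2/72}\ge0.99$,
$$\sum_kq(k)\sigma_{km}\ge\epsilon/3,\qquad\sum_kq(k)\sigma_{km'}\le-\epsilon/3\quad\text{for all }m'\notin\{1,m\}.$$
Call such signs *good*. For good signs, $m$ is the unique optimum of a group drawn from $q^{\otimes n}$ with probability at least $1-Me^{-n\epsilon^2/18}\ge1/2$.

Moreover, $K\sum_kq(k)^2\le1+4\theta^2$. By Cauchy–Schwarz, $m$ is the unique optimum of a uniform group with probability at least
$$\pi:=\tfrac14e^{-4n\theta^2}=e^{-O(\ell)}.$$

*Step 2: Under $P_m$, message $m$ is sent often.* Put
$$s_0=\Big\lceil\frac{\gamma K}{n\delta^2\ell}\Big\rceil,\qquad S=\Big\lceil\frac{400MK}{\pi\delta^2}\Big\rceil.$$
Then $S=e^{O(\ell)}$, with a constant that does not depend on $\gamma$. Choose $C\ge8$ so that $T\ge S$. Let $\mathcal E$ be the event that $m$ is sent at least $s_0$ times among the first $S$ transmissions.

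Fix good signs. With probability at least $0.99$, message $m$ is the unique optimum of at least $200MK/\delta^2$ of the first $S$ groups. If $\mathcal E$ then fails, the accumulated regret is at least $100MK/\delta$. By Markov's inequality, this has probability at most $0.01$. Hence $P_m(\mathcal E)\ge0.97$.

*Step 3: The same holds under $P$.* Let $\mathcal F_t$ contain all earlier batches and the contexts and messages of batch $t$, but not the payoffs of batch $t$. The likelihood factors over pairs, so the signs are conditionally independent given $\mathcal F_t$. Define
$$\psi_t(k)=\mathbb E_P[\sigma_{km}\mid\mathcal F_t]+\epsilon,\qquad\bar\psi_t=\frac1K\sum_k\psi_t(k),\qquad Q_t=\frac1K\sum_k\psi_t(k)^2.$$
Each $\psi_t(k)$ is a mean-zero martingale and is a function of the batches before $t$.

Let $t^*$ be the batch in which $m$ is sent for the $s_0$-th time, or the last batch if this never happens. It is a stopping time, and $\mathcal E\in\mathcal F_{t^*}$.

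At most $\gamma K/(\delta^2\ell)$ payoffs of $m$ are observed before batch $t^*$. A payoff of $(k,m)$ changes the posterior log-odds of $\sigma_{km}$ by at most $5\delta$. It therefore changes $\psi(k)$ by at most $3\delta$, and no other payoff affects $\psi(k)$. Revealing payoffs one at a time and using orthogonality of martingale increments, we get
$$\mathbb E_PQ_{t^*}\le9\gamma/\ell.$$

Suppose that $n>K$, and put $\kappa=2\epsilon/(1-\epsilon^2)$. The ratio of the priors is $\prod_k(1+\kappa(\sigma_{km}+\epsilon))$. So on $\mathcal F_{t^*}$ we have $dP_m/dP=\prod_k(1+\kappa\psi_{t^*}(k))$. Here $|\kappa\psi_{t^*}(k)|\le1/2$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The divergence on $\mathcal F_{t^*}$ thus satisfies
$$\mathrm{KL}(P\|P_m)\le\kappa^2K\,\mathbb E_PQ_{t^*}=O(\gamma),$$
because $K\epsilon^2=144\ell$. For small $\gamma$, Pinsker's inequality gives $P(\mathcal E)\ge0.9$. If $n\le K$, this holds because $P=P_m$.

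*Step 4: These transmissions are costly under $P$.* The martingale $\bar\psi_t$ has variance at most $1/K$, and $Q_t$ is a submartingale. Doob's inequality gives
$$P\big(\max_t\bar\psi_t>\epsilon/4\big)\le\frac{16}{K\epsilon^2}<0.03,\qquad P\big(\max_{t\le t^*}Q_t>\sqrt\gamma\big)\le2\sqrt\gamma.$$

A group $s$ of batch $t$ is independent of $\psi_t$. Call it *typical* if $\sum_u\psi_t(x_s(u))\le n\epsilon/2$. Given any $\psi_t$ with $\bar\psi_t\le\epsilon/4$ and $Q_t\le\sqrt\gamma$, Bernstein's inequality bounds the probability that the group is not typical by
$$\exp\left(-\frac{n\epsilon^2}{32\sqrt\gamma+6\epsilon}\right)\le e^{-3\ell/\sqrt\gamma}.$$
For small $\gamma$ this is at most $0.01/S$. Take a union bound over the first $S$ groups. With $P$-probability at least $1/2$, message $m$ is then sent to at least $s_0$ typical groups.

The event that $m$ is sent to a given typical group of batch $t$ belongs to $\mathcal F_t$. On that event,
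$$\mathbb E_P[\mathrm{reg}_s\mid\mathcal F_t]\ge\mathbb E_P[V_s(1)-V_s(m)\mid\mathcal F_t]=\delta\Big(n\epsilon-\sum_u\psi_t(x_s(u))\Big)\ge\frac{\delta n\epsilon}2.$$
Since $\mathrm{reg}_s\ge0$ always, the transmissions of $m$ incur expected regret at least
$$\frac{s_0\,\delta n\epsilon}4\ge\frac{3\gamma K}{\delta\sqrt{d\ell}}.$$
The law $P$ does not depend on $m$, so we may sum over $m\ge2$. Some instance in the support of the prior therefore has regret $\Omega(MK/(\delta\sqrt{d\ell}))$. ∎
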